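# On the Identifiability of Unseen Regimes in Interventional Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An interventional factor model specifies which factors of a distribution each intervention may change. It is used to predict the effect of a combination of interventions that was never tried, yet only sufficient conditions have been known for when this effect is identifiable. We give a necessary and sufficient condition that can be tested in polynomial time and that covers conditional queries and hidden variables. It shows that the known algebraic criterion is complete for connected, fully observed models whose factors may vanish. For positive models that criterion is incomplete, and it can demand arbitrarily many experiments where three suffice. We further derive sharp bounds on unidentifiable queries in positive models, and show that testing becomes coNP-hard once hidden variables are known to be binary. We finally give upper and lower bounds on the numbers of experiments and samples needed.

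## 1 Introduction

A *regime* is a combination of interventions applied to a system, such as a choice of dose for each of several drugs. Regimes are exponentially many, so only a few can be studied experimentally, and in general these say nothing about the others. Suppose, however, that the distribution of the system is a product of factors and that we know which interventions act on each factor. The distribution under an unseen regime may then be determined by the regimes already studied, in which case it is *identifiable*. Bravo-Hermsdorff et al. (2023) introduced this setting under the name *interventional factor models*. It requires no causal ordering, so it also applies to systems with feedback.

For acyclic causal graphs, complete identification methods exist for observational data (Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for collections of experiments (Lee et al., 2019). For factor models, Bravo-Hermsdorff et al. gave a junction-tree construction and an algebraic criterion, both of which express the target as a product of powers of the training distributions. Mahajan et al. (2025) use a condition of the same kind for compositional generalization with additive energies. Other approaches assume additive noise (Saengkyongam and Silva, 2020) or low rank and sparsity (Agarwal et al., 2023). To our knowledge, it has remained open whether the algebraic criterion is necessary, and no complete method has been available for factor models.

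We settle both questions. The algebraic criterion asks for one combination of training regimes that works for the whole model. What identifiability requires is one combination for each *block* of variables, and different blocks may use different combinations.

Section 2 formulates the problem. Sections 3 and 4 show through an example how zeros and hidden variables affect the answer. Section 5 presents a sound and complete algorithm, together with sharp bounds and a hardness result. Section 6 studies the cost of identification in experiments and samples, and Section 7 concludes. Proofs are deferred to Appendix A.

## 2 Identifiability of Unseen Regimes

There are $d$ interventions, each with finitely many levels. A regime $\sigma$ assigns a level to each of them, and $\sigma_F$ is its restriction to a set $F$ of interventions.

A *factor graph* $G$ has observed variables $\mathbf V$, hidden variables $\mathbf U$, and a list of factors. Factor $k$ has a nonempty scope $S_k\subseteq\mathbf V\cup\mathbf U$ and a set $F_k$ of interventions. It is marked as either *positive* or *unrestricted*. Every variable lies in some scope, and two variables are adjacent if they share a scope. Each observed variable has a given finite set of at least two states. Continuous observed variables are treated in Appendix A.1.

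A *model* chooses finite state sets for the hidden variables and a nonnegative table $f_k$ for each factor, with no zeros in the positive factors. It induces

$$\Pr\nolimits_\sigma(\mathbf v)\ \propto\ \sum_{\mathbf u}\prod_k f_k\big((\mathbf v,\mathbf u)_{S_k};\,\sigma_{F_k}\big).\tag{1}$$

We are given training regimes $\Sigma=\{\sigma^1,\dots,\sigma^T\}$, with $T\ge1$, and a target regime $\sigma^*$. Their distributions are written $\Pr_t$ and $\Pr_*$. We only consider models in which these are defined and satisfy *overlap*: $\Pr_*(\mathbf v)>0$ implies $\Pr_t(\mathbf v)>0$ for all $t$. Our results are unchanged if the supports are required to be equal.

**Definition 1 (Identifiability).** Let $\mathbf y,\mathbf z$ be states of disjoint sets $\mathbf Y,\mathbf Z\subseteq\mathbf V$, with $\mathbf Y\neq\emptyset$. The query $\Pr_*(\mathbf y\mid\mathbf z)$ is *identifiable* wrt $\langle G,\Sigma\rangle$ if it has the same value in any two models that agree on $\Pr_1(\mathbf V),\dots,\Pr_T(\mathbf V)$ and have $\Pr_*(\mathbf z)>0$. The query $\Pr_*(\mathbf Y\mid\mathbf Z)$ is identifiable if this holds for all $\mathbf y,\mathbf z$.

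This also covers the expectation of a recorded outcome that depends on $\mathbf Y$ through an unknown, regime-invariant mechanism. By overlap, that expectation is identifiable if $\Pr_*(\mathbf Y)$ is. The converse follows by taking the outcome to be the indicator of $\mathbf y$.

**Definition 2 (Balance).** Weights $q\in\mathbb R^T$ *balance* a family $\mathcal F$ of intervention sets if, for every $F\in\mathcal F$ and every joint level $a$ of $F$,

$$\sum_{t:\ \sigma^t_F=a}q_t\ =\ \mathbb 1[\sigma^*_F=a].\tag{2}$$

The *algebraic criterion* of Bravo-Hermsdorff et al. (2023) applies to fully observed models and asks for weights that balance the family of all the sets $F_k$. Such weights give $\Pr_*\propto\prod_t\Pr_t^{\,q_t}$ on the intersection of the training supports.

## 3 The Impact of Zeros on Identifiability

Consider a chain of four binary variables with three binary interventions:

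$$\Pr\nolimits_\sigma(\mathbf x)\propto f_1(x_1,x_2;\sigma_1)\,f_2(x_2,x_3;\sigma_2)\,f_3(x_3,x_4;\sigma_3).$$

One may think of a signaling pathway with a drug acting on each link. Let the training regimes be $000$, $101$ and $010$, and let the target be $110$. The first and third drugs have only been given together. Accordingly the algebraic criterion fails: regime $101$ must receive weight $1$ because of $f_1$, and weight $0$ because of $f_3$.

If all factors are positive, the target is nevertheless identifiable. For any fixed states $x_3^\circ,x_4^\circ$,

$$\Pr\nolimits_{110}(\mathbf x)\ \propto\ \Pr\nolimits_{010}(\mathbf x)\,\frac{\Pr_{101}(x_1,x_2,x_3^\circ,x_4^\circ)}{\Pr_{000}(x_1,x_2,x_3^\circ,x_4^\circ)},$$

since the ratio is proportional to $f_1(x_1,x_2;1)/f_1(x_1,x_2;0)$. The two drugs can be told apart because they act on different variables.

Suppose now that $f_2$ is unrestricted, so that it may equal $\mathbb 1[x_2=x_3]$. The choice $f_1=f_3=1$ and the choice $f_1=e^{\sigma_1x_2}$, $f_3=e^{-\sigma_3x_3}$ then agree in all training regimes but differ in the target. Zeros can thus tie several variables into one.

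Overlap limits how far this can go. Without it, no extrapolation is possible.

**Proposition 1.** Let $G$ be connected, with all factors unrestricted, and suppose that no training regime agrees with $\sigma^*$ on $\bigcup_kF_k$. If overlap is not assumed, then no query $\Pr_*(\mathbf y)$ is identifiable.

## 4 The Impact of Hidden Variables on Identifiability

Return to the chain with positive factors, and let $X_3$ be hidden with unknown states. Summing it out replaces $f_2$ and $f_3$ by one function $g(x_2,x_4;\sigma_2,\sigma_3)$. Lemma 2 in Appendix A shows that every positive function arises in this way. In particular $g$ may equal $e^{-\sigma_3x_2}$, which cancels $f_1=e^{\sigma_1x_2}$ in every training regime. The target is again unidentifiable.

Hidden variables therefore merge factors, while zeros merge variables. The next definition records both effects.

**Definition 3 (Clusters and Blocks).**

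- Link two factors if they share a hidden variable. A *cluster* $c$ is a connected component of factors under these links. We write $S_c=\bigcup_{k\in c}S_k$ and $F_c=\bigcup_{k\in c}F_k$.
- Link two variables, hidden or observed, if they share an unrestricted factor. A *block* is the set of observed variables in a connected component under these links, provided this set is nonempty.
- The *family* of a block $B$ is $\mathcal F_B=(F_c: S_c\cap B\neq\emptyset)$.

The blocks partition the observed variables. When all factors are positive, each block is a single variable $X$, and we write $\mathcal F_X$ for its family.

## 5 Testing Identifiability Under Zeros and Hidden Variables

We now show that the cancellations above are the only obstacle to identification. The algorithm first discards the irrelevant part of the graph and then balances each block separately.

> **Algorithm 1.** ID-REGIME$(G,\Sigma,\sigma^*,\mathbf y,\mathbf z)$
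>
> 1. Delete $\mathbf Z$ from all scopes and keep the connected components that meet $\mathbf Y$. Call the result $G'$ and its observed variables $\mathbf V'$.
> 2. Compute the clusters and the blocks $B_1,\dots,B_J$ of $G'$.
> 3. For each $j$, find weights $q^j$ that balance $\mathcal F_{B_j}$. If there are none, return FAIL.
> 4. Return the probability of $\mathbf y$ under formula (3).

To state the formula, let $p_t(\mathbf v)=\Pr_t(\mathbf v\mid\mathbf z)$ for states $\mathbf v$ of $\mathbf V'$, and define $p_*$ in the same way. Let $\Omega$ be the set on which $p_1,\dots,p_T$ are all positive, and fix any $\mathbf v^\circ\in\Omega$. Let $\mathbf v^j$ agree with $\mathbf v$ on $B_1,\dots,B_j$ and with $\mathbf v^\circ$ on the other blocks. Then $p_*$ vanishes outside $\Omega$, and on $\Omega$,

$$p_*(\mathbf v)\ \propto\ \prod_{j=1}^J\prod_{t=1}^T\left(\frac{p_t(\mathbf v^j)}{p_t(\mathbf v^{j-1})}\right)^{q^j_t}.\tag{3}$$

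The telescoping product is that of Brook (1964) and Besag (1974). Here each of its steps uses its own combination of regimes.

**Theorem 1.** The query $\Pr_*(\mathbf y\mid\mathbf z)$ is identifiable wrt $\langle G,\Sigma\rangle$ iff Algorithm 1 does not fail, in which case the returned formula is correct. The test and the weights take polynomial time to compute.

The test ignores the states $\mathbf y,\mathbf z$ and the cardinalities of the observed variables. Hence state-based and variable-based identifiability, in the terminology of Chen and Darwiche (2025), coincide here.

To illustrate, take the chain with $f_2$ unrestricted. The block $\{X_2,X_3\}$ meets all three factors and cannot be balanced, so even $\Pr_{110}(x_1)$ is unidentifiable. Conditioning on $X_3$ shrinks this block to $\{X_2\}$, which is balanced by weights $(-1,1,1)$ on $(000,101,010)$. The block $\{X_1\}$ is balanced by $(0,1,0)$. Thus $\Pr_{110}(x_1\mid x_3)$ is identifiable.

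Theorem 1 also determines the status of the algebraic criterion.

**Corollary 1.** Let $G$ be connected and fully observed. The algebraic criterion is necessary and sufficient for identifying $\Pr_*(\mathbf y)$ if all factors are unrestricted, or if some variable belongs to every factor. It is not necessary in general when the factors are positive.

### 5.1 Bounding Unidentifiable Queries

Unidentifiability only asserts that some pair of models disagrees. For positive factors, we can say what remains known for every collection of training distributions.

**Theorem 2.** Let all factors be positive, and let $\mathbf W$ be the set of variables in $\mathbf V'$ whose families cannot be balanced. For every real function $h(\mathbf Y)$ and every state $\mathbf w$, the expectation $\mathbb E_*[h\mid\mathbf w,\mathbf z]$ is identifiable, and

$$\min_{\mathbf w}\mathbb E_*[h\mid\mathbf w,\mathbf z]\ \le\ \mathbb E_*[h\mid\mathbf z]\ \le\ \max_{\mathbf w}\mathbb E_*[h\mid\mathbf w,\mathbf z].$$

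Given any model, every value strictly between these bounds is attained by a model with the same training distributions.

In the chain with $X_3$ hidden, $\mathbf W=\{X_2\}$. The sharp bounds on $\Pr_{110}(x_4)$ are the minimum and maximum of $\Pr_{010}(x_4\mid x_2)$ over $x_2$.

### 5.2 Constraining the States of Hidden Variables

Theorem 1 leaves the states of hidden variables unconstrained. Knowing these states can make more queries identifiable; Appendix A.2 gives an example. However, no polynomial-time test can fully exploit such knowledge unless P = NP.

**Theorem 3.** If hidden variables are known to be binary, deciding identifiability is coNP-hard. This holds even with positive factors and a single, binary observed variable.

## 6 The Cost of Identification

### 6.1 Number of Regimes

Call $\Sigma$ *universal* if $\Pr_*(\mathbf V)$ is identifiable for every target. Suppose each intervention has at least two levels and acts on some factor. The algebraic criterion can then certify universality only if $T\ge d+1$, because its weights must reproduce the $d+1$ linearly independent functions $1$ and $\mathbb 1[\sigma_i\ne0]$, where $0$ is a baseline level.

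Far fewer regimes may suffice. Extend the positive chain to $d$ links, and train on three regimes: no drugs, all odd drugs, and all even drugs. The two interventions next to an inner variable take the levels $00$, $10$ and $01$, from which $11$ can also be balanced. These three regimes therefore identify all $2^d$.

The general bound involves three local quantities. Let $L(\mathcal F)$ be the vector space of functions $\Lambda(\sigma)=\sum_{F\in\mathcal F}\lambda_F(\sigma_F)$.

- $r$ is the largest dimension of $L(\mathcal F_B)$ over blocks $B$.
- $m$ is the largest number of joint levels of a set $F_c$.
- $\Delta-1$ is the largest number of other blocks whose families share an intervention with the family of a given block.

**Theorem 4.** Every universal set has at least $r$ regimes, and some universal set has at most $\lceil 2m(r+1+\ln\Delta)\rceil$. There are graphs with $m=2$, $r=3$ and arbitrarily large $\Delta$ for which every universal set has at least $\log_2(\Delta/2)$ regimes.

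For bounded $m$, the worst-case number of regimes is therefore $\Theta(r+\log\Delta)$, with no further dependence on $d$.

### 6.2 Number of Samples

The same linear systems govern statistical error. Suppose all variables are observed and binary, and all factors are positive with $|\log f_k|\le\beta$ for some $\beta>0$. Suppose also that every scope has at most $s$ variables and every variable lies in at most $s$ scopes. Given $N$ independent samples from each training regime, the minimax risk is

$$R_N=\inf_{\hat P}\ \sup_{\text{models}}\ \mathbb E\,\mathrm{KL}(\Pr\nolimits_*\,\|\,\hat P).$$

**Theorem 5.** Suppose $\Pr_*(\mathbf V)$ is identifiable. Let $\kappa_X$ be the minimum of $\sum_tq_t^2$ over weights that balance $\mathcal F_X$. For a constant $C$ depending only on $s$ and $\beta$,

$$\frac1{16}\sum_X\kappa_X\ \le\ \liminf_{N\to\infty}NR_N\ \le\ \limsup_{N\to\infty}NR_N\ \le\ C\sum_X\kappa_X.$$

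In the chain with three training regimes, $1/3\le\kappa_X\le3$. Every one of the $2^d$ regimes thus has asymptotic risk of order $d/N$, the same order as if it had been sampled directly.

## 7 Conclusion

We characterized when an unseen regime is identifiable in an interventional factor model. Hidden variables merge factors, zeros merge variables, and one linear system for each resulting block decides the question. These systems also yield sharp bounds, small experimental designs and minimax rates. Our analysis assumes overlap, which excludes training experiments that hold fixed a variable that varies in the target. The exact complexity of identification with known hidden states remains open.

## Appendix A: Statements and Proofs

### A.1 Soundness and Completeness Proofs

**Lemma 1.** Weights $q$ balance $\mathcal F$ iff $\Lambda(\sigma^*)=\sum_tq_t\Lambda(\sigma^t)$ for all $\Lambda\in L(\mathcal F)$. No such weights exist iff there is a *witness*: a function $\Lambda\in L(\mathcal F)$ that vanishes on $\Sigma$ and has $\Lambda(\sigma^*)=1$.

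*Proof.* The indicators $\mathbb 1[\sigma_F=a]$ span $L(\mathcal F)$, which gives the first claim. For the second, a linear functional lies in the span of finitely many others iff it vanishes on their common kernel. Apply this to evaluation at $\sigma^*$ and at $\sigma^1,\dots,\sigma^T$. ∎

**Lemma 2.** Let $c$ be a cluster, and let $g$ be a positive function of the observed variables in $S_c$ and of $\sigma_{F_c}$. There are finite hidden state sets and positive tables for the factors in $c$ whose product, summed over the hidden variables in $S_c$, equals $g$.

*Proof.* If $c$ has no hidden variable, it is a single factor and the claim is immediate. Otherwise every factor in $c$ contains a hidden variable.

Let $\mathcal A$ be the finite set of arguments of $g$, and give each hidden variable the state set $\mathcal A$. For an argument $a\in\mathcal A$, set factor $k$ to $1$ if its hidden variables share a state that agrees with $a$ on $S_k\cap\mathbf V$ and on $F_k$. Set it to $\varepsilon$ otherwise. This table depends only on the permitted arguments.

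Fix a hidden variable $H$. Let $K_\varepsilon(a,a')$ be the product of these tables, summed over the hidden states with $H=a'$. When $\varepsilon=0$, connectivity of the cluster forces all hidden variables to share one state, and this state must be $a$. So $K_0$ is the identity matrix.

For small $\varepsilon>0$, the vector $\gamma=K_\varepsilon^{-1}g$ therefore exists and is positive. Multiplying one factor that contains $H$ by $\gamma(H)$ makes the sum equal to $K_\varepsilon\gamma=g$. ∎

**Lemma 3.** Take any model of $G$. For each cluster $c$ of $G'$, let $h_c$ be a positive function of its observed variables and of $\sigma_{F_c}$. Then some model of $G$ induces $\Pr'_\sigma\propto\Pr_\sigma\prod_ch_c$ on $\mathbf V$.

*Proof.* Realize each $h_c$ by Lemma 2. Let every hidden variable of $G'$ carry a pair of states, one from the given model and one from this realization. Multiply the two tables of each factor of $G'$. The sum in (1) splits into the original sum times $\prod_ch_c$. Positive factors stay positive and the observed supports do not change, so overlap is preserved. ∎

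**Proof of Theorem 1.** Only levels that occur in $\Sigma\cup\{\sigma^*\}$ give nontrivial equations in (2). Each system thus has $T$ unknowns and at most $T+1$ equations per cluster, with coefficients in $\{0,1\}$. This gives the running time.

*Soundness.* Suppose every block is balanced, and take a model with $\Pr_*(\mathbf z)>0$. By overlap, $\Pr_t(\mathbf z)>0$ for all $t$. Given $\mathbf z$, the components left by deleting $\mathbf Z$ are independent. Hence, for $t\in\{1,\dots,T,*\}$,

$$p_t(\mathbf v)\propto\prod_cg_c(\mathbf v;\sigma^t_{F_c}).$$

Here $c$ ranges over the clusters of $G'$, and $g_c$ is the product of the factors in $c$, evaluated at $\mathbf z$ and summed over their hidden variables.

We first show that $\Omega$ is the support of $p_*$. It contains the support by overlap. Conversely, let $\mathbf v\in\Omega$. Every cluster $c$ contains an observed variable, since otherwise it would form a whole component that misses $\mathbf Y$. So $F_c$ belongs to a balanced family, and (2) implies $\sigma^*_{F_c}=\sigma^t_{F_c}$ for some $t$. Thus $g_c(\mathbf v;\sigma^*_{F_c})>0$ for all $c$, and $p_*(\mathbf v)>0$.

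Next, $\Omega$ is a Cartesian product over the blocks. Indeed, each unrestricted factor lies within one of the variable components of Definition 3. In each regime, the support over hidden and observed variables is therefore a product over these components. Projecting onto $\mathbf V'$ and intersecting over regimes both preserve the product form. In particular, all the states $\mathbf v^j$ in (3) lie in $\Omega$.

Finally, $\mathbf v^j$ and $\mathbf v^{j-1}$ differ only on $B_j$. For each cluster meeting $B_j$, put

$$\lambda_c(a)=\log g_c(\mathbf v^j;a)-\log g_c(\mathbf v^{j-1};a)$$

if level $a$ occurs in training, and $\lambda_c(a)=0$ otherwise. The other clusters and the normalizers cancel in the ratio, so $\Lambda=\sum_c\lambda_c\in L(\mathcal F_{B_j})$ satisfies

$$\Lambda(\sigma^t)=\log\frac{p_t(\mathbf v^j)}{p_t(\mathbf v^{j-1})}\qquad\text{for }t\in\{1,\dots,T,*\}.$$

Lemma 1 gives $\Lambda(\sigma^*)=\sum_tq^j_t\Lambda(\sigma^t)$. Summing over $j$ proves (3), which involves only the training distributions.

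*Completeness.* Suppose a block $B$ cannot be balanced, and let $\Lambda=\sum_c\lambda_c$ be a witness. We first build a model that does not depend on the regime.

For each $X\in\mathbf V'$, map its states onto $\{0,1\}$ and call the image its *bit*. If $X\in\mathbf Y$, let its state in $\mathbf y$ be the only one with bit $1$. Hidden variables are binary and are their own bits. Define the factors as follows:

- A factor of $G'$ equals $1$ when all bits in its scope in $G'$ agree.
- Otherwise it equals $\varepsilon>0$ if it is positive, and $0$ if it is unrestricted.
- All remaining factors of $G$ equal $1$.

We accommodate the given state sets by splitting states, as in Chen and Darwiche (2025). For each $X\in\mathbf V'$, divide one factor containing $X$ by the number of states that have the same bit as the current state of $X$. The bits are then distributed as if all variables were binary.

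Call the resulting distribution $P$. Under $P$, the variables $\mathbf Z$ are uniform and independent of the rest. The variables in $B$ share a common bit $b$, and $P(b=1)=1/2$ by symmetry.

As $\varepsilon\to0$, the bits become constant on each component of $G'$, with independent uniform values across components. The component containing $B$ meets $\mathbf Y$, so $P(b=1\mid\mathbf y)\to1$. Fix $\varepsilon$ such that $P(b=1\mid\mathbf y)>1/2$.

For each cluster $c$ meeting $B$, let $b_c$ be the bit of some variable in $S_c\cap B$, and put $h_c=\exp(\lambda_c(\sigma_{F_c})\,b_c)$. Put $h_c=1$ for the other clusters. Lemma 3 gives a second model with $\Pr'_\sigma\propto P\,e^{\Lambda(\sigma)b}$. It equals $P$ in every training regime, whereas

$$\Pr\nolimits'_*(\mathbf y\mid\mathbf z)=P(\mathbf y)\,\frac{1+(e-1)P(b=1\mid\mathbf y)}{1+(e-1)/2}\ >\ P(\mathbf y)=P(\mathbf y\mid\mathbf z).$$

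So the query is unidentifiable. Both models have the same observed support in all regimes. ∎

**Continuous variables.** The criterion of Theorem 1 also holds for the distribution $\Pr_*(\mathbf Y\mid\mathbf Z)$, up to null sets, when observed variables range over $\sigma$-finite measure spaces and (1) defines a density. We only require that each space can be split into two sets of positive measure.

For completeness, use these splits as bits, replace the division above by multiplication with a positive density of mass one on each part, and replace $\mathbf y$ by the event that all bits of $\mathbf Y$ equal $1$.

For soundness, take two models with the same training distributions, and fix $\mathbf z$ outside a null set. Their sets $\Omega$ are products that differ by a null set, so we may work on their intersection. In each model, the proof above shows that $p_*/\prod_tp_t^{\,q^j_t}$ does not depend on $B_j$. The ratio $\rho$ of the two target densities is therefore, for each $j$, almost everywhere equal to a function that does not depend on $B_j$. Averaging $\arctan\rho$ over one block after another, under an equivalent product probability measure, leaves it unchanged. So $\rho$ is constant almost everywhere, and normalization gives $\rho=1$.

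**Proof of Corollary 1.** In both stated cases some block meets every factor, so its system is that of the algebraic criterion. A solution to this system balances every other block as well. The last claim follows from the positive chain in Section 3. ∎

**Proof of Proposition 1.** Use bits and state splitting as above. In the first model, each factor is the indicator that all its bits are $0$. In the second, factor $k$ also equals $1$ when all its bits are $1$ and $\sigma_{F_k}=\sigma^*_{F_k}$.

By connectivity, all bits agree. Each training regime has a factor that forbids the all-ones assignment, so the two models agree on $\Sigma$. In the target they give $\mathbf y$ probabilities $0$ and $1/2$. ∎

### A.2 Bounds and Hardness Results

**Proof of Theorem 2.** With positive factors, deleting observed variables does not change the family of any remaining variable. So $\Pr_*(\mathbf V'\setminus\mathbf W\mid\mathbf w,\mathbf z)$ is identifiable by Theorem 1, or trivially if $\mathbf W=\mathbf V'$. Hence $\mathbb E_*[h\mid\mathbf w,\mathbf z]$ is identifiable, and the bounds follow by averaging over $\mathbf w$.

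For sharpness, fix a model and a state $\mathbf w$. Choose a witness $\Lambda_X\in L(\mathcal F_X)$ for each $X\in\mathbf W$. For $\alpha\ge0$, the function

$$\exp\Big(\alpha\sum_{X\in\mathbf W}\mathbb 1[X=w_X]\,\Lambda_X(\sigma)\Big)$$

is a product of positive cluster functions, so Lemma 3 lets us multiply the model by it. This changes neither the training distributions nor the target conditionals given $\mathbf W,\mathbf Z$.

As $\alpha\to\infty$, the target probability of $\mathbf w$ given $\mathbf z$ tends to $1$. Thus $\mathbb E_*[h\mid\mathbf z]$ moves continuously from its original value and converges to $\mathbb E_*[h\mid\mathbf w,\mathbf z]$. Apply this to a minimizing and to a maximizing $\mathbf w$. ∎

**Proof of Theorem 3.** A *label cover* instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,v)$, where $[R]=\{1,\dots,R\}$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. For some constant $R$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $1/8$ fraction (Arora et al., 1998; Raz, 1998). We encode labelings as sparse solutions of linear equations, an idea due to Arora et al. (1997).

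*Construction.* There is one observed binary variable $X$, and all factors are positive. Each vertex $u$ has a hidden binary variable $H_u$, two interventions $\alpha_u,\alpha'_u$ with levels $0,\dots,R$, and two factors $f_u(X,H_u;\alpha_u)$ and $f'_u(X,H_u;\alpha'_u)$. There are also binary interventions $\omega$ and $\tau_{u,a}$, for each vertex $u$ and $a\in[R]$, each with its own factor on $X$.

We describe regimes by their nonzero levels. The target is $\omega=1$ and the query is $\Pr_*(X=1)$. The training regimes are:

1. the zero regime;
2. $(\alpha_u,\alpha'_u)=(a,b)$, for each $u$ and distinct $a,b\in[R]$;
3. $\alpha_u=\alpha'_u=a$ and $\tau_{u,a}=1$, for each $u$ and $a\in[R]$;
4. $\alpha_v=\alpha'_v=b$ and $\tau_{u,a}=1$ for all $a\in\pi_e^{-1}(b)$, for each $e=(u,v)$ and $b\in[R]$;
5. $\omega=1$ and $\tau_{u,a}=1$ for all $a\in[R]$, for each $u$.

The matrix $M_u^x(a,b)=\sum_hf_u(x,h;a)f'_u(x,h;b)$ has rank at most $2$, and vertex $u$ contributes $\log(M^1_u/M^0_u)$ to the log-odds of $X$. The log-odds of a second model minus those of a first therefore have the form

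$$D_0+\sum_u\delta_u(\alpha_u,\alpha'_u)+\sum_{u,a}\nu_{u,a}\tau_{u,a}+\rho\,\omega,\qquad\delta_u(0,0)=0.$$

Write $\mu_{u,a}=\delta_u(a,a)$. The two models agree on the training regimes iff $D_0=0$, each $\delta_u$ vanishes off the diagonal of $[R]^2$, and

$$\nu_{u,a}=-\mu_{u,a},\qquad\mu_{v,b}=\sum_{a\in\pi_e^{-1}(b)}\mu_{u,a},\qquad\rho=\sum_a\mu_{u,a}\tag{4}$$

for all vertices, edges and labels. In that case they disagree on the query iff $\rho\ne0$.

*A satisfying labeling gives unidentifiability.* Let $\ell$ satisfy all edges. In the first model, set all entries to $1$. In the second, change only the following entries, all at $X=1$:

- Both $f_u(1,\cdot\,;\ell(u))$ and $f'_u(1,\cdot\,;\ell(u))$ become $(1/2,3/2)$.
- The factor of $\tau_{u,\ell(u)}$ becomes $4/5$ at level $1$.
- The factor of $\omega$ becomes $5/4$ at level $1$.

Then $M^1_u$ equals $2$ everywhere except at $(\ell(u),\ell(u))$, where it equals $5/2$. So $\delta_u$ equals $\log(5/4)$ at that entry and vanishes elsewhere. All the conditions above hold with $\rho=\log(5/4)$.

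*Unidentifiability gives a good labeling.* Suppose two models, with matrices $M$ and $\widetilde M$, satisfy the conditions with $\rho\neq0$. Let $\circ$ denote the entrywise product. For a suitable constant $c_u$, the matrix

$$\widetilde M^1_u\circ M^0_u-c_u\,M^1_u\circ\widetilde M^0_u$$

vanishes exactly where $\delta_u$ does. Its rank is at most $4+4=8$, and its restriction to $[R]^2$ is diagonal. Hence the list $\{a:\mu_{u,a}\neq0\}$ has at most $8$ elements.

By (4), every list is nonempty, and for each edge $e=(u,v)$, every label in the list of $v$ has a preimage under $\pi_e$ in the list of $u$. Independent uniform choices from the lists thus satisfy each edge with probability at least $1/8$. Some labeling therefore satisfies at least a $1/8$ fraction of the edges.

It follows that unidentifiability is NP-hard. ∎

The same construction gives the example promised in Section 5.2. Take one vertex $u$ and $R=9$. Keep regimes 1–3, and add the regime $\omega=\tau_{u,a}=1$ for each $a$. Agreement now forces all nine values $\mu_{u,a}$ to equal $\rho$, so $\rho=0$ when $H_u$ is binary. When $H_u$ is unconstrained, the function $\mathbb 1[\alpha_u=\alpha'_u\neq0]-\sum_a\tau_{u,a}+\omega$ is a witness, and the query is unidentifiable.

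### A.3 Cost Results

**Proof of Theorem 4.** By Theorem 1 and Lemma 1, $\Sigma$ is universal iff, for every block $B$, no nonzero function in $L(\mathcal F_B)$ vanishes on $\Sigma$. This requires $T\ge r$.

For the upper bound, we first show that a nonzero $\Lambda\in L(\mathcal F_B)$ is nonzero on at least a $1/m$ fraction of all regimes. Expand $\Lambda$ in the basis of monomials $\prod_{i\in A}\mathbb 1[\sigma_i=a_i]$ with all $a_i\ne0$. Choose a set $A$ that is maximal under inclusion among those with a nonzero coefficient. It lies in some $F_c$, so it has at most $m$ joint levels. Fixing the interventions outside $A$ in any way leaves that coefficient unchanged, so some level of $A$ makes $\Lambda$ nonzero.

Now draw $T$ regimes independently and uniformly. Let $D_t$ be the dimension of the subspace of $L(\mathcal F_B)$ that vanishes on the first $t$ draws. While $D_t>0$, each draw lowers it with probability at least $1/m$. The expectation of $2^{D_t}\mathbb 1[D_t>0]$ is therefore multiplied by at most $1-1/(2m)$ at each step. For the stated $T$, the event $D_T>0$ has probability at most

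$$2^re^{-T/(2m)}\le\frac1{e\Delta}.$$

This event depends only on the draws for interventions in $\mathcal F_B$. The local lemma (Alon and Spencer, 2016) states that events of probability at most $1/(e\Delta)$, each mutually independent of all but at most $\Delta-1$ of the others, can all be avoided with positive probability. So a universal set exists. Godbole et al. (1996) use the local lemma in a similar way for covering arrays.

For the last claim, take $d$ binary interventions. For each pair $i<j$, take an observed variable with two positive unary factors, one depending on $\sigma_i$ and one on $\sigma_j$. Then $m=2$, $r=3$ and $\Delta=2d-3$. No function $\sigma_i-\sigma_j$ may vanish on a universal set, so the $d$ vectors $(\sigma^1_i,\dots,\sigma^T_i)$ are distinct. Hence $2^T\ge d>\Delta/2$. ∎

**Proof of Theorem 5.** Let $q^X$ be the weights attaining $\kappa_X$. Below, $C$ denotes constants depending only on $s$ and $\beta$. Constants in $O(\cdot)$ may also depend on $G$, $\Sigma$ and $\sigma^*$, but not on the model or on $N$.

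*Upper bound.* Encode states as $0$ and $1$, and let $\phi_A(\mathbf v)=\prod_{X\in A}v_X$. Then

$$\Pr\nolimits_\sigma\propto\exp\Big(\sum_A\theta_A(\sigma)\phi_A\Big),$$

where $A$ ranges over the nonempty subsets of scopes. Assign to each $A$ an *anchor* $X\in A$. Only factors containing $A$ contribute to $\theta_A$, so $\theta_A\in L(\mathcal F_X)$. By Lemma 1,

$$\theta_A(\sigma^*)=\sum_tq^X_t\,\theta_A(\sigma^t).\tag{5}$$

We estimate $\theta_A(\sigma^t)$ from local frequencies, following Abbeel et al. (2006). The conditional log-odds of $X$ equal $\sum_{A'\ni X}\theta_{A'}\phi_{A'\setminus\{X\}}$. By Möbius inversion, $\theta_A(\sigma^t)$ is a signed sum of at most $2^s$ terms

$$\log\Pr\nolimits_t(X=1,\mathbf n)-\log\Pr\nolimits_t(X=0,\mathbf n),$$

where $\mathbf n$ is a state of the neighbors of $X$. Each of these probabilities is at least $\gamma=(1+e^{2s\beta})^{-s^2}$. Replace each by its empirical frequency, raised to $\gamma/2$ if it is smaller. Substitute the resulting estimates into (5) to obtain $\hat P$, and let $\delta_A$ be the error in $\theta_A(\sigma^*)$.

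By Taylor expansion, the error in $\theta_A(\sigma^t)$ is the sample mean of a function $\psi_{A,t}$, plus a remainder bounded by $C$ times the sum of squared frequency errors. Here $\psi_{A,t}$ is the corresponding signed sum of the functions

$$\frac{\mathbb 1[X=1,\mathbf n]}{\Pr_t(X=1,\mathbf n)}-\frac{\mathbb 1[X=0,\mathbf n]}{\Pr_t(X=0,\mathbf n)}.$$

It is bounded by $C$, depends only on $X$ and its neighbors, and has conditional mean zero given $\mathbf V\setminus\{X\}$. Samples from different regimes are independent, and the remainders have second moment $O(N^{-2})$. For sets $A,A'$ with anchors $X,X'$, it follows that

$$N\,\mathbb E[\delta_A\delta_{A'}]=\sum_tq^X_tq^{X'}_t\,\mathbb E_t[\psi_{A,t}\psi_{A',t}]+O(N^{-1/2}).$$

If $X$ and $X'$ are distinct and nonadjacent, then $\psi_{A',t}$ does not depend on $X$, so the sum is zero. Otherwise its absolute value is at most $C(\kappa_X+\kappa_{X'})$. Each variable occurs as an anchor in at most $C$ pairs $(A,A')$ of the latter kind.

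Expanding the log-normalizer gives

$$\mathrm{KL}(\Pr\nolimits_*\|\hat P)=\tfrac12\sum_{A,A'}\mathrm{Cov}_*(\phi_A,\phi_{A'})\,\delta_A\delta_{A'}+O(\|\delta\|_1^3).$$

The covariances are at most $1$ in absolute value. The estimates are Lipschitz in the frequencies, so $\mathbb E\|\delta\|_1^3=O(N^{-3/2})$. Hence $NR_N\le C\sum_X\kappa_X+O(N^{-1/2})$.

*Lower bound.* The minimum-norm solution of (2) lies in the row space of that system. So $q^X_t=\Lambda_X(\sigma^t)$ for some $\Lambda_X\in L(\mathcal F_X)$, and Lemma 1 gives

$$\Lambda_X(\sigma^*)=\sum_t\Lambda_X(\sigma^t)^2=\kappa_X.$$

Note that $\kappa_X>0$, since balancing weights sum to one.

For signs $\xi_X\in\{\pm1\}$, consider the model in which the variables are independent and $X$ has log-odds $\xi_X\Lambda_X(\sigma)/\sqrt{N\kappa_X}$. Each term of $\Lambda_X$ can be placed in a factor containing $X$, and the bound $\beta$ holds for large $N$.

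Put the uniform prior on the signs. The Bayes estimator is the posterior mean of $\Pr_*$, which is a product distribution. The Bayes risk is therefore a sum of single-variable Bayes risks.

Two Bernoulli distributions with log-odds $a$ and $-a$ have divergence $a\tanh(a/2)\le a^2/2$. So the two possible laws of the training data for $X$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two target probabilities of $X=1$ differ by $\eta_X=\tanh(\frac12\sqrt{\kappa_X/N})$. By Pinsker's inequality again, the losses of any estimate under the two signs sum to at least $\eta_X^2$. The Bayes risk for $X$ is thus at least $\frac12(1-\frac12)\eta_X^2$. Since $N\eta_X^2/4\to\kappa_X/16$, summing over $X$ gives the lower bound. ∎
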